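\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cut}{\mathsf{cut}}
\newcommand{\con}{\mathsf{c}}
\newcommand{\weak}{\mathsf{w}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\tm}[1]{\lVert#1\rVert}
\newcommand{\ret}{\lhd}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\true}{\mathsf{tt}}
\newcommand{\false}{\mathsf{ff}}
\newcommand{\et}{\mathbin{\&}}

\title{On the size of Herbrand sets under Gentzen reduction of $\Pi_2$ cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Gentzen's local cut reductions can be forced to produce Herbrand sets of non-elementary size from proofs whose cuts are all prenex $\Pi_2$.
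For each fixed $m\ge1$ we construct LK-proofs of size $O(n)$ of one $\Sigma_1$ sequent, with cuts only on a sentence of prefix $\forall^m\exists$.
Every terminating reduction sequence yields the same irredundant Herbrand set, whose size is at least a tower of $m+1$ twos topped by $n$.
For every proof with this cut prefix, some reduction sequence stays within a tower of the same height.
It follows that no language of elementary size covers the Herbrand sets obtained from $\Pi_2$ cuts by reducing weak sides first.
In particular, the order-2 proof grammar of Afshari, Hetzl and Leigh does not have the covering property stated for it.
We show that this property already fails for a single cut of prefix $\forall\forall\exists$.
\end{abstract}

%=========================
\section{Introduction}
%=========================
A cut-free proof of an existential sentence displays finitely many instances whose disjunction is a tautology.
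These instances form its Herbrand set.
A proof with cuts determines such a set only after cut-elimination, and different reduction sequences may give very different results~\cite{BH11}.
It is therefore natural to look for a compact object, read off the original proof, that describes the instances which cut-elimination can produce.

Proof grammars are objects of this kind.
They were introduced for $\Pi_1$ cuts in~\cite{Het12}, and used to prove confluence of Herbrand sets for restricted classes of proofs with $\Pi_1$ and $\Pi_2$ cuts in~\cite{HS13,AHL16b}.
In~\cite{AHL16}, Afshari, Hetzl and Leigh associate an acyclic grammar $\mathcal G_\pi$ of order~$2$ to a proof $\pi$ with arbitrary prenex $\Pi_2/\Sigma_2$ cuts, admitting both blocks of like quantifiers and contractions on universal formul\ae.
Their Theorem~1.1 asserts that its language $L(\pi)$ is valid and that it \emph{covers} cut-elimination: $L(\pi)$ contains the Herbrand set of every cut-free proof obtained by reducing the weak side of a cut before the strong side.
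The method has since been extended to higher prenex complexity~\cite{AHL20} and to non-prenex cuts~\cite{AEL}, and recast as a functional interpretation~\cite{EP26}.

The order of $\mathcal G_\pi$ does not depend on the length of the quantifier blocks.
This agrees with what is known about the complexity of cut-elimination.
The non-elementary lower bounds of Statman and Orevkov~\cite{Sta79a,Ore82} need unboundedly many quantifier alternations.
When alternation is bounded, procedures that treat a whole block at once are elementary~\cite{Ger05,Bus15}.
Gentzen's local reductions are known to be non-elementarily slower than other methods~\cite{BL06}, but that comparison measures the length of proofs and does not confine the cuts to $\Pi_2$.
If the covering property held, the Herbrand sets produced from $\Pi_2$ cuts, weak side first, would remain elementary however long the reduction took.

We show that they do not.
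Under the local reductions, each further quantifier in the leading block costs an exponential, whichever strategy is used.
Write $2_0^n=n$ and $2_{k+1}^n=2^{2_k^n}$.
Throughout, the calculus and the reductions are those of~\cite{AHL16}, recalled in Section~\ref{sec:LK}.

\begin{theorem}\label{thm:lower}
There is a $\Sigma_1$ sequent $\Theta$ with the following property.
For every $m\ge1$ there are a constant $c_m$ and a sentence $A_m=\forall v_1\dotsm\forall v_m\exists w\,G_m$, with $G_m$ quantifier-free, such that for every $n\ge1$ some proof $\pi_{m,n}\vdash\Theta$ of size at most $c_mn$ has cuts only on $A_m$ and satisfies:
\begin{enumerate}
\item All normal forms of $\pi_{m,n}$ have the same Herbrand set. It is irredundant and has $2\cdot2_{m+1}^n-1$ elements.
\item A normal form is reached by a sequence that reduces only topmost cuts and always reduces the weak side first.
\end{enumerate}
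\end{theorem}

The height of the tower is optimal.

\begin{theorem}\label{thm:upper}
Let $\pi$ be a proof of a $\Sigma_1$ sequent with $q$ quantifier inferences, whose cut formul\ae{} are prenex with at most $k\ge1$ quantifiers.
Then some normal form of $\pi$ has a Herbrand set with at most $2_k^q$ elements.
\end{theorem}

Thus, measured by the smallest reachable Herbrand set, the $\Pi_2$ prefix $\forall^m\exists$ attains the greatest tower height possible for a prefix of length $m+1$.
For proof grammars we obtain two consequences.

\begin{corollary}\label{cor:cover}
Let $h\ge1$.
Suppose that to each proof $\pi$ of a $\Sigma_1$ sequent with prenex $\Pi_2/\Sigma_2$ cuts we assign a set $K(\pi)$ of at most $2_h^{|\pi|}$ instances.
Then for all large $n$, the set $K(\pi_{h,n})$ contains the Herbrand set of no normal form of $\pi_{h,n}$.
\end{corollary}

\begin{proposition}\label{prop:example}
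There is a proof $\pi$ of a sentence $\exists vF$, with a single cut of prefix $\forall\forall\exists$, that has a normal form reached weak side first, and such that the language $L(\pi)$ of~\cite{AHL16} is disjoint from the Herbrand set of every normal form.
\end{proposition}

The proposition refutes the covering property for $\mathcal G_\pi$.
The corollary shows that it cannot be restored by any other acyclic grammars of bounded order and elementary size.
Neither result contradicts the validity of $L(\pi)$.
Our lower bound concerns what the reductions compute: $\Theta$ itself has a Herbrand set with one element.

The proof uses several known ideas.
Allowing at most one positive formula per sequent goes back to Girard~\cite{Gir91}, and the correspondence between intuitionistic cut reduction and normalisation of $\lambda$-terms to Zucker~\cite{Zuc74}.
The tower comes from Church numerals at higher types, as in~\cite{Sta79b}.
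Part of Section~\ref{sec:types} adapts the classical reduction to pure types~\cite{Tro73}, and the upper bound counts structural steps of the kind used in~\cite{DJS97}.
The new points are that each quantifier in a block can play the role of an intuitionistic negation, and that one alternation $\forall v\exists w$ at the end of the prefix can carry the first-order data for all the higher types in the construction.

%=========================
\section{The system LK}\label{sec:LK}
%=========================
Formul\ae{} are in negation normal form, and $\bar A$ is the dual of $A$.
The axioms are $A,\bar A$ for atomic $A$, and the rules are
\begin{gather*}
\frac{A,B,\Gamma}{A\lor B,\Gamma}\,{\lor}\qquad
\frac{A,\Gamma\quad B,\Delta}{A\land B,\Gamma,\Delta}\,{\land}\qquad
\frac{A(v/\alpha),\Gamma}{\forall vA,\Gamma}\,\forall\qquad
\frac{A(v/t),\Gamma}{\exists vA,\Gamma}\,\exists\\[1ex]
\frac{\Gamma}{A,\Gamma}\,\weak\qquad
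\frac{A,A,\Gamma}{A,\Gamma}\,\con\qquad
\frac{A,\Gamma\quad\bar A,\Delta}{\Gamma,\Delta}\,\cut.
\end{gather*}
Exchange is left implicit.
The first four rules are \emph{logical}, the members of $\Gamma,\Delta$ are \emph{side formul\ae}, and $t$ is the \emph{witness} of the $\exists$ inference.
Proofs are regular: each eigenvariable belongs to one inference and occurs only above it.
The size $|\pi|$ is the number of symbols in $\pi$.

The reductions are the following steps and their mirror images, applied to any subproof.
In the first five, the displayed inferences above the cut act on the cut formula.
\begin{align*}
&\text{Axiom:}&\cut(\pi_0,\text{axiom})&\red\pi_0\\
&\text{Boolean:}&\cut({\land}(\pi_0,\pi_1),{\lor}(\pi_2))&\red\cut(\pi_0,\cut(\pi_1,\pi_2))\\
&\text{Quantifier:}&\cut(\forall_\alpha(\pi_0),\exists_t(\pi_1))&\red\cut(\pi_0[t/\alpha],\pi_1)\\
&\text{Weakening:}&\cut(\weak(\pi_0),\pi_1)&\red\weak^*(\pi_0)\\
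&\text{Contraction:}&\cut(\con(\pi_0),\pi_1)&\red\con^*(\cut(\cut(\pi_0,\pi_1),\pi_1^*))\\
&\text{Permutation:}&\cut(\mathsf r(\pi_0),\pi_1)&\red\mathsf r(\cut(\pi_0,\pi_1))\\
&&\cut(\mathsf r(\pi_0,\pi_1),\pi_2)&\red\mathsf r(\pi_0,\cut(\pi_1,\pi_2))
\end{align*}
Here $\weak^*$ and $\con^*$ act on the side formul\ae{} of $\pi_1$, and $\pi_1^*$ is $\pi_1$ with fresh eigenvariables.
In a permutation, $\mathsf r$ is any inference, possibly a cut, that has the cut formula as a side formula.
Boolean and quantifier steps are \emph{logical}, and the other steps are \emph{structural}.
A \emph{normal form} of $\pi$ is a cut-free proof to which $\pi$ reduces.

A cut is \emph{topmost} if its premises are cut-free.
The \emph{weak side} of a quantified prenex cut is the premise whose cut formula begins with $\exists$.
A sequence reduces the \emph{weak side first} if it applies a structural step to the other premise of such a cut only when the weak side ends with the $\exists$ inference introducing the cut formula.
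Such a sequence, if it reduces only topmost cuts, meets both numbered restrictions of \cite[Theorem~1.1]{AHL16}: it reduces a contraction on a universal formula only when no other step applies to that cut, and it never permutes two cuts.

The \emph{direct ancestors} of a formula occurrence are the occurrences reached from it by passing upwards through side formul\ae{} and contractions.
An \emph{introduction} of the occurrence is a logical inference whose principal formula is one of its direct ancestors.

A $\Sigma_1$ sequent consists of prenex existential and quantifier-free formul\ae.
For a cut-free proof $\pi$ of such a sequent, the \emph{Herbrand set} $H(\pi)$ consists of the quantifier-free auxiliary formul\ae{} of its $\exists$ inferences.
Together with the quantifier-free members of the end-sequent, these formul\ae{} have a tautological disjunction.
The set is \emph{irredundant} if no proper subset has this property.
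When comparing with a grammar, we identify a witness with the instance it determines.

%=========================
\section{Polarised proofs}\label{sec:polarised}
%=========================
We isolate a class of LK-proofs on which every reduction sequence computes the same simply typed $\lambda$-term.
From the $\lambda$-calculus we use only the Church--Rosser theorem for $\beta\eta$, strong normalisation of typed terms, and the existence of $\eta$-long normal forms; see~\cite{Bar84,TS00}.

\subsection{Signs and terms}
Set aside a supply of bound variables $z,z_1,z_2,\dotsc$.
A quantifier is \emph{idle} if it binds one of them, and \emph{active} otherwise.
A proof is \emph{polarised} if each formula occurrence carries a sign, positive or negative, subject to the following conditions.
\begin{enumerate}
\item[(P1)] A sequent has at most one positive formula, and side formul\ae{} keep their sign.
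\item[(P2)] The two formul\ae{} of an axiom have opposite signs, and so do the two cut formul\ae{} of a cut.
\item[(P3)] Weakening and contraction act only on negative formul\ae.
\item[(P4)] The auxiliary formul\ae{} of a logical inference have the sign opposite to that of the principal formula. The principal formula is positive for $\lor$ and active $\forall$, and negative for $\land$ and active $\exists$. For an idle quantifier it may have either sign.
\item[(P5)] No witness contains the eigenvariable of an idle $\forall$ inference.
\end{enumerate}
By (P1) and (P4), all side formul\ae{} of a logical inference are negative.
We call a premise of a cut positive or negative according to the sign of its cut formula.
All side formul\ae{} of the positive premise are negative.

Simple types are built from base types $\iota$, $\bot$ and $\epsilon$, and first-order terms are regarded as $\lambda$-terms of type $\iota$.
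Define
\begin{align*}
\tau(A\lor B)&=\tau(\bar A)\to\tau(\bar B)\to\bot,\\
\tau(\forall vA)&=\iota\to\tau(\bar A)\to\bot&&\text{for an active quantifier,}\\
\tau(\mathsf QzA)&=\tau(\bar A)\to\bot&&\text{for an idle quantifier,}
\end{align*}
and $\tau(A)=\epsilon$ in all other cases.
Label the negative formul\ae{} of each sequent with distinct variables, giving $A$ a variable of type $\tau(\bar A)$.
A polarised proof $\pi$ then has a term $\tm\pi$.
Its type is $\tau(A)$ if the end-sequent has a positive formula $A$, and $\bot$ if it has none.

In the table below, $V,W$ are the terms of premises with a positive auxiliary or cut formula, and $M$ is the term of a premise of any other kind.
The variables $y,y'$ label negative auxiliary or cut formul\ae, and $x$ labels the negative principal formula or the negative formula of the axiom.
\[
\begin{array}{ll@{\qquad\qquad}ll}
\text{axiom}&x&\cut&M[V/y]\\
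\weak&M&\con&M[x/y,x/y']\\
\lor&\lambda yy'.M&\land&x\,V\,W\\
\text{active }\forall&\lambda\alpha y.M&\text{active }\exists&x\,t\,V\\
\text{idle, positive}&\lambda y.M&\text{idle, negative}&x\,V
\end{array}
\]
Each clause is well typed by the definition of $\tau$.

\subsection{Term preservation}
\begin{lemma}\label{lem:preserve}
If $\pi$ is polarised and $\pi\red\pi'$, then $\pi'$ is polarised with the same signs on its end-sequent, and $\tm\pi\to_\beta^*\tm{\pi'}$.
A structural step leaves the term of the reduced subproof unchanged.
A logical step performs one or two $\beta$-steps at its root.
\end{lemma}
\begin{proof}
All clauses of the table are compatible with $\to_\beta^*$, so we may assume that the reduced cut is the last inference.
Its term is $M[V/y]$.
Every occurrence in $\pi'$ inherits the sign of the occurrence it comes from.

\emph{Axiom.}
Either $M=y$ or $V$ is a variable.
In both cases $M[V/y]$ is the term of the remaining premise, after relabelling.
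By (P2), the formula that takes the place of the axiom's side formula has the same sign.

\emph{Weakening and contraction.}
By (P3) the inference is in the negative premise.
So it is the positive premise that is erased or duplicated, and the new weakenings and contractions act on negative formul\ae.
For weakening, $y$ does not occur in $M$.
For contraction we use $M_0[y/y_1,y/y_2][V/y]=M_0[V/y_1][V/y_2]$.

\emph{Boolean.}
By (P4) the disjunction is positive.
The step is $(\lambda y_1y_2.M_0)\,V_1V_2\to_\beta^*M_0[V_2/y_2][V_1/y_1]$.

\emph{Quantifier.}
For an active quantifier the step is $(\lambda\alpha y_1.M_0)\,t\,V_1\to_\beta^*M_0[t/\alpha][V_1/y_1]$.
For an idle one it is $(\lambda y_1.M_0)\,V_1\to_\beta M_0[V_1/y_1]$; by (P5), substitution for an idle eigenvariable does not affect the terms.
Condition (P5) persists because the substituted term is itself a witness.

\emph{Permutation into the negative premise.}
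In the inference $\mathsf r$, a negative side formula is replaced by a list of negative side formul\ae.
The conditions on signs persist.
The term is unchanged, since $y$ belongs to just one premise of $\mathsf r$ and substitution for $y$ commutes with the clause for $\mathsf r$.

\emph{Permutation into the positive premise.}
Now $\mathsf r$ has a positive side formula.
It is therefore a weakening, a contraction, or a cut with that formula in its negative premise.
The positive side formula is replaced by a list with at most one positive member, so the conditions persist.
The clause for $\mathsf r$ is a substitution, possibly trivial, for variables not occurring in $M$.
Hence the term is unchanged; for a cut the equation is $M[V_0[W/y']/y]=M[V_0/y][W/y']$.
\end{proof}

\begin{lemma}\label{lem:readoff}
Let $\pi$ be a polarised proof of a sequent of negative formul\ae, each quantifier-free or of the form $\exists vF$ with $v$ active and $F$ quantifier-free.
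Suppose $\tm\pi=_{\beta\eta}M$, where $M$ is $\beta$-normal and has no abstraction over a first-order variable.
Then every normal form of $\pi$ has the Herbrand set
\[
\{F(v/t)\mid x\text{ labels }\exists vF\text{ in the end-sequent and }x\,t\text{ is a subterm of }M\}.
\]
\end{lemma}
\begin{proof}
Let $\pi'$ be a normal form.
It is polarised by Lemma~\ref{lem:preserve}.
As $\pi'$ is cut-free, $\tm{\pi'}$ is $\beta$-normal, and its subterms $x\,t$ record exactly the $\exists$ inferences of $\pi'$.
It has no first-order abstraction, since $\pi'$ has no $\forall$ inference.
By Lemma~\ref{lem:preserve} and Church--Rosser, $\tm{\pi'}$ and $M$ have the same $\eta$-normal form.
In the absence of first-order abstractions, $\eta$-steps do not change the set of subterms $x\,t$.
\end{proof}

\subsection{Normalisation}
\begin{lemma}\label{lem:normalise}
Every polarised proof has a normal form reached by a sequence that reduces only topmost cuts and always reduces the weak side first.
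\end{lemma}
\begin{proof}
Some step applies to every topmost cut, and we can always choose one that respects the weak side.
Since cuts can be treated one at a time from the top, it suffices to prove the following: starting from a single cut with cut-free premises, every sequence of steps at topmost cuts is finite.

Along such a sequence, the positive premise of every cut stays cut-free.
Indeed, the only steps that place one cut above another are the contraction and Boolean steps, and both place it in the negative premise.
Hence the term of the whole proof contains a substitution instance of the term of the subproof being reduced.
By Lemma~\ref{lem:preserve}, each logical step causes at least one $\beta$-step in the whole term.
By strong normalisation there are only finitely many logical steps.

It remains to exclude an infinite sequence of structural steps at topmost cuts.
A cut is not touched until those above it have disappeared, so it is again enough to consider one cut with cut-free premises.
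We show that such a sequence is finite and adds no contraction on a direct ancestor of a side formula of the negative premise.
The proof is by induction on the number $l$ of contractions on direct ancestors of the negative cut formula, with a subsidiary induction on the number of inferences in the premises.

An axiom or weakening step removes the cut.
A permutation shrinks a premise and does not increase $l$.
A contraction step adds contractions only on side formul\ae{} of the positive premise, and it creates two cuts.
The upper cut has a smaller value of $l$, so the induction hypothesis applies to it.
Its reduction adds no contraction on the second copy of the cut formula.
Thus, if the lower cut ever becomes topmost, it also has a smaller value of $l$, and the hypothesis applies again.
\end{proof}

\subsection{A proof not covered by its grammar}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
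For an atom $X$, the tautology $\bar X\lor(X\land X)$ has a polarised proof in which it is positive, with term $\delta=\lambda yx.\,x\,y\,y$.
Let $F(v)$ and $G(z,v,w)$ be this tautology for the atoms $P(v)$ and $Q(z,v,w)$ respectively, with $z$ idle.
Put
\[
B(z,v)=\exists w\,G(z,v,w),\qquad A=\forall z\forall v\,B(z,v),\qquad E=\exists v\,F(v).
\]
Let $0$ and $1$ be constants different from the default constant $\mathsf c$ of $\mathcal G_\pi$.
We take $\pi=\cut(\pi_0,\pi_1)$, with $\pi_0$ on the left below and $\pi_1$ on the right.
Each line follows from the preceding one, and unmarked formul\ae{} are negative.
\[
\begin{array}[t]{ll}
G(\gamma,\alpha,\alpha')^+&\\
B(\gamma,\alpha)&\exists_{\alpha'}\\
B(\gamma',\alpha'),\ B(\gamma,\alpha)&\weak\\
(\forall vB(\gamma',v))^+,\ B(\gamma,\alpha)&\forall_{\alpha'}\\
A,\ B(\gamma,\alpha)&\forall_{\gamma'}\\
A,\ (\forall vB(\gamma,v))^+&\forall_\alpha\\
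A,\ A&\forall_\gamma\\
A&\con
\end{array}
\qquad\quad
\begin{array}[t]{ll}
F(\beta')^+&\\
E&\exists_{\beta'}\\
\bar G(0,1,\beta'),\ E&\weak\\
\bar B(0,1)^+,\ E&\forall_{\beta'}\\
\exists v\bar B(0,v),\ E&\exists_1\\
\bar G(0,0,\beta),\ \exists v\bar B(0,v),\ E&\weak\\
\bar B(0,0)^+,\ \exists v\bar B(0,v),\ E&\forall_\beta\\
\exists v\bar B(0,v),\ \exists v\bar B(0,v),\ E&\exists_0\\
\exists v\bar B(0,v),\ E&\con\\
\bar A^+,\ E&\exists_0
\end{array}
\]
The proof $\pi$ is polarised.
With $e$ labelling $E$, we have
\[
\tm\pi=V\bigl(\lambda\alpha k.\,V(\lambda\alpha'k'.\,k\,\alpha'\,\delta)\bigr),\qquad
V=\lambda x.\,x\,0\,\bigl(\lambda\beta y.\,x\,1\,(\lambda\beta'y'.\,e\,\beta'\,\delta)\bigr).
\]
The inner application of $V$ reduces to $k\,0\,\delta$, and $V(\lambda\alpha k.\,k\,0\,\delta)$ reduces to $e\,0\,\delta$.
By Lemma~\ref{lem:readoff}, every normal form has Herbrand set $\{F(0)\}$.
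By Lemma~\ref{lem:normalise}, one of them is reached weak side first.

We now apply the production rules of \cite[Figure~3]{AHL16}.
The cut supplies $\pi_1$ with the function $\Phi=\lambda z_0z_1.\,\sigma^0_{\pi_0}\langle z_0,z_1\rangle$ as its argument for $\bar A$.
The $\exists$ rules apply $\Phi$ to their witnesses, and the rule for $\forall_{\beta'}$ substitutes a value of $\Phi\,0\,1$ for $\beta'$.
As $\beta'$ is the only witness for $E$, the language consists of these values.
The contraction in $\pi_0$ hands the same argument $\langle0,1\rangle$ to both copies of $A$, so both $\alpha$ and $\alpha'$ receive the value $1$.
One copy returns $\alpha'$.
The other, whose existential formula is weakened, returns $\mathsf c$.
Hence the only terms in $L(\pi)$ are $1$ and $\mathsf c$.
\end{proof}

The discrepancy arises when the contraction on $A$ is reduced.
The grammar gives both copies of $A$ the same value for $v$, whereas the reduction gives each copy its own instance of $\pi_1$.
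Lemma~4.4 of~\cite{AHL16} addresses this by assuming that the weak side has no contraction on the cut formula.
Reducing the weak side first, however, exposes only the first quantifier of the block.
A contraction on the remainder of the block, as in $\pi_1$, survives.

%=========================
\section{Higher types in a quantifier block}\label{sec:types}
%=========================
In this section we write proofs of minimal first-order logic, with connectives $\to$ and $\forall$, as $\lambda$-terms.
Equality of terms means $\beta\eta$-equality.
The language has a constant $0$, unary function symbols $f,g$, a unary predicate $P$, and an atom $\bot$ with no special rule.
We abbreviate
\[
\neg A=A\to\bot,\qquad A\mid B=A\to B\to\bot,\qquad{\sim}A=A\mid A,\qquad A\et B={\sim}(A\mid B).
\]
If $a:A$ and $b:B$, then $\langle a,b\rangle=\lambda kk'.\,k\,a\,b$ proves $A\et B$.
A \emph{stroke formula} is one built from atoms $P(t)$ using only $\mid$.

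Every term may use the three hypotheses
\[
p:P(0),\qquad s:\forall v\,\neg R(v),\qquad e:\forall v\,\neg P(v),
\]
where $R(v)=P(v)\et({\sim}P(fv)\et{\sim}P(gv))$.
Since $e\,0\,p:\bot$, every formula ending in $\bot$ has a proof that ignores its arguments.
We write $*$ for any such proof.

Let $S=\forall v\,\neg P(v)$, $T_0=S$ and $T_{k+1}=T_k\to T_k$.
Our aim is to represent $T_m$ by a formula that becomes prenex $\Pi_2$ or $\Sigma_2$ when translated into LK.

\subsection{Retracts}
Write $A\ret B$ if there are terms $i:A\to B$ and $j:B\to A$ with $j(i\,x)=x$.
This relation is reflexive and transitive, and it holds between formul\ae{} that differ only in the order of their arguments.
If $A\ret A'$ and $B\ret B'$, then $(A\to B)\ret(A'\to B')$, by the maps
\[
\lambda Fx.\,i_B(F(j_Ax))\qquad\text{and}\qquad\lambda Fx.\,j_B(F(i_Ax)).
\]
Likewise $\forall vA\ret\forall vA'$.
If $C$ has a proof, then $A\ret(C\to A)$.
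We use these facts without further mention.

Let $\Bool=\bot\to\bot\to\bot$, with $\true=\lambda ab.a$ and $\false=\lambda ab.b$.
For $b:\Bool$ and proofs $M,N$ of the same formula ending in $\bot$, put $[b;M,N]=\lambda\vec x.\,b\,(M\vec x)(N\vec x)$, where $\vec x$ is a full list of arguments.
Then $[\true;M,N]=M$ and $[\false;M,N]=N$.
Define
\[
S_0=S,\qquad S_{r+1}=\Bool\to S_r,\qquad I_0^r=S_r,\qquad I_{k+1}^r=I_k^r\to S_r.
\]

\begin{lemma}\label{lem:pure}
For all $k$ and $r$ we have $(\Bool\to I_k^r)\ret I_k^{r+1}$.
For $m\ge1$ we have $T_m\ret I_m^{m-1}$.
\end{lemma}
\begin{proof}
From $S_r\ret S_{r+1}$ and $S_r\ret(S_r\to S_r)$, induction on $k$ gives $I_k^r\ret I_k^{r+1}$ and $I_k^r\ret I_{k+1}^r$.
The first claim is trivial for $k=0$.
For $k>0$, reordering arguments gives $(\Bool\to I_k^r)\ret(I_{k-1}^r\to S_{r+1})\ret I_k^{r+1}$.

If $X$ ends in $\bot$, then $(X\to X\to Y)\ret((\Bool\to X)\to Y)$, by
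\[
i\,F=\lambda u.\,F(u\,\true)(u\,\false),\qquad j\,K=\lambda xy.\,K(\lambda b.[b;x,y]).
\]
Now $T_1=I_1^0$, and if $T_k\ret I_k^r$ with $k\ge1$, then
\[
T_{k+1}\ret(I_k^r\to I_{k-1}^r\to S_r)\ret(I_k^r\to I_k^r\to S_r)\ret((\Bool\to I_k^r)\to S_r)\ret I_{k+1}^{r+1}.\qedhere
\]
\end{proof}

\subsection{Moving the quantifiers inwards}
The formula $I_k^r$ has a quantifier at every level.
The next lemma removes the outermost one.
Instead of receiving a first-order argument directly, a function asks its higher-type argument to supply it.

\begin{lemma}\label{lem:push}
For $k\ge1$ we have $I_{k+1}^r\ret\neg I_k^{r+1}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pure} it suffices to show $(I_k^r\to S_r)\ret\neg(\Bool\to I_k^r)$.
We have $I_k^r=I_{k-1}^r\to S_r$ and $I_{k-1}^r=\vec X\to S_r$, where $\vec X$ is empty if $k=1$ and is $I_{k-2}^r$ otherwise.
Let $\vec d$ and $\vec d'$ be full lists of argument variables for $S_r$, and let $\vec d_0$ be the argument list $\true,\dotsc,\true,0,p$.
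With $\vec x:\vec X$, define
\begin{align*}
i\,F&=\lambda u.\;u\;\false\;\bigl(\lambda\vec x.\,F(u\,\true)\bigr)\;\vec d_0,\\
j\,K&=\lambda y\vec d.\;K\bigl(\lambda b.\,[\,b;\ y,\ \lambda h\vec d'.\,h\,\vec *\,\vec d\,]\bigr).
\end{align*}
Then
\[
j(i\,F)\,y\,\vec d=(\lambda h\vec d'.\,h\,\vec *\,\vec d)\,(\lambda\vec x.\,F\,y)\,\vec d_0=F\,y\,\vec d.\qedhere
\]
\end{proof}

The lemma needs $k\ge1$, so two quantified levels remain at the end.
They give the single alternation in the cut formula.

\begin{lemma}\label{lem:base}
For every $r$ there is a stroke formula $G(v,w)$ with $I_1^r\ret\forall v\,\neg\,\forall w\,\neg G(v,w)$.
\end{lemma}
\begin{proof}
Let $J(v)=\Bool\to\dotsm\to\Bool\to P(v)\to\bot$, with $r$ copies of $\Bool$.
Up to the order of arguments, $I_1^r$ is $\forall wJ(w)\to\forall vJ(v)$.
Put $G_0(v,w)=\neg J(v)\mid J(w)$.
With $\vec x$ a full list of arguments for $J$, the maps
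\begin{align*}
i\,F&=\lambda vy.\;y\;0\;\Bigl(\lambda ab.\;a\bigl(F\,(\lambda w\vec x.\,y\,w\,(\lambda a'b'.\,b'\vec x))\,v\bigr)\Bigr),\\
j\,K&=\lambda kv\vec x.\;K\,v\,\bigl(\lambda wu.\;u\,(\lambda h.\,h\vec x)\,(k\,w)\bigr)
\end{align*}
show that this formula is a retract of $\forall v\neg\forall w\neg G_0$.
Indeed, in $j(i\,F)\,k\,v\,\vec x$ the variable $a$ receives $\lambda h.\,h\vec x$ and $b'$ receives $k\,w$, so the term equals $F\,k\,v\,\vec x$.

It remains to show that $G_0$ is a retract of a stroke formula.
We prove this by induction for the class of formul\ae{} generated from the atoms $P(t)$ by forming $A_1\to\dotsm\to A_l\to\bot$ with $l\ge0$; this class contains $G_0$.
We may assume that each $A_i$ is already a stroke formula.
While $l<2$, add an argument $P(0)$.
While $l>2$, merge two arguments using $(A\to B\to X)\ret(A\et B\to X)$, which for $X$ ending in $\bot$ is given by
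\[
i\,F=\lambda y\vec x.\;y\,(\lambda ab.\,F\,a\,b\,\vec x)\,{*},\qquad j\,K=\lambda ab.\,K\langle a,b\rangle.\qedhere
\]
\end{proof}

Applying Lemma~\ref{lem:pure}, then Lemma~\ref{lem:push} $m-1$ times, and then Lemma~\ref{lem:base}, we obtain the following.

\begin{lemma}\label{lem:retract}
For every $m\ge1$ there is a stroke formula $G(v,w)$ such that
\[
T_m\ \ret\ C_m:=\underbrace{\neg\dotsm\neg}_{m-1}\,\forall v\,\neg\,\forall w\,\neg G(v,w).
\]
\end{lemma}

\subsection{Translation into LK}
Call a formula \emph{standard} if it is built from atoms $P(t)$ by the operations $A\mid B$, $\forall v\neg A$ and $\neg A$.
We translate standard formul\ae{} into LK by
\[
P(t)^\circ=P(t),\qquad(A\mid B)^\circ=\overline{A^\circ}\lor\overline{B^\circ},\qquad(\forall v\neg A)^\circ=\forall v\,\overline{A^\circ},\qquad(\neg A)^\circ=\mathsf Qz\,\overline{A^\circ}.
\]
Here $v$ is active and $z$ is a new idle variable.
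The quantifier $\mathsf Q$ is $\exists$ if $\overline{A^\circ}$ begins with $\exists$, and $\forall$ otherwise.
Thus $C_1^\circ=\forall v\exists w\,G^\circ$, and each further negation dualises the formula and lengthens its first block.
One of $C_m^\circ$ and its dual is therefore
\[
A_m=\forall z_{m-1}\dotsm\forall z_1\forall v\exists w\,G^\circ.
\]

\begin{lemma}\label{lem:readback}
Let $B_1,\dotsc,B_l$ be standard, and let $M$ prove a standard formula $A$ from hypotheses $x_i:B_i$.
Then there is a cut-free polarised proof of $\overline{B_1^\circ},\dotsc,\overline{B_l^\circ},A^\circ$ whose term equals $M$, with $A^\circ$ positive and $x_i$ labelling $\overline{B_i^\circ}$.
The same holds for a proof $M$ of $\bot$, with $A^\circ$ omitted.
\end{lemma}
\begin{proof}
Take $M$ in $\eta$-long $\beta$-normal form and argue by induction on $M$.

If $A$ is an atom $P(t)$, then $M$ is a variable, because every non-atomic standard formula ends in $\bot$.
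Use an axiom and weakenings.

If $A$ is not atomic, then $M$ is $\lambda yy'.M_0$, $\lambda\alpha y.M_0$ or $\lambda y.M_0$, where $M_0:\bot$ and the new hypotheses are standard.
Apply to the proof for $M_0$ the rule $\lor$, an active $\forall$, or an idle quantifier rule, respectively.

If $M:\bot$, then $M$ is $x_iVW$, $x_i\,t\,V$ or $x_iV$, where $V,W$ prove standard formul\ae.
Apply $\land$, an active $\exists$, or an idle quantifier rule, and then contract the repeated hypotheses.

Idle inferences are given the witness $0$ or a fresh eigenvariable, so (P5) holds.
\end{proof}

%=========================
\section{The lower bound}\label{sec:lower}
%=========================
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Theta$ be the sequent corresponding to the hypotheses $p,s,e$, namely
\[
\Theta\ =\ \bar P(0),\ \ \exists v\,R^\circ(v),\ \ \exists v\,P(v).
\]
The formula $R^\circ(v)$ is classically equivalent to $P(v)\land\bar P(fv)\land\bar P(gv)$.
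Define terms $D_k:T_k$ by
\begin{align*}
D_0&=e,\\
D_1&=\lambda hva.\;s\,v\,\bigl\langle a,\ \langle\lambda bb'.\,h\,(fv)\,b,\ \lambda bb'.\,h\,(gv)\,b\rangle\bigr\rangle,\\
D_k&=\lambda hy.\,h(h\,y)\qquad(k\ge2).
\end{align*}
Write $D^l$ for the $l$-fold composition of $D$ with itself.
For $k\ge2$ we have $D_k^l\,D_{k-1}=D_{k-1}^{2^l}$.

Fix $m$, and let $i,j$ witness $T_m\ret C_m$.
Apply Lemma~\ref{lem:readback} to the following three terms, in which $x:C_m$, to obtain cut-free polarised proofs:
\begin{align*}
&i\,D_m&&\text{gives}\quad\rho_0\vdash\Theta,\ C_m^\circ,\\
&i\,(\lambda y.\,j\,x\,(j\,x\,y))&&\text{gives}\quad\rho_1\vdash\Theta,\ \overline{C_m^\circ},\ C_m^\circ,\\
&j\,x\,D_{m-1}\dotsm D_0\;0\;p&&\text{gives}\quad\rho_2\vdash\Theta,\ \overline{C_m^\circ}.
\end{align*}
These proofs depend only on $m$.
Put
\[
\omega_0=\rho_0,\qquad\omega_{l+1}=\con^*(\cut(\omega_l,\rho_1)),\qquad\pi_{m,n}=\con^*(\cut(\omega_n,\rho_2)),
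\]
where the contractions merge the two copies of $\Theta$ and eigenvariables are renamed apart.
The proof $\pi_{m,n}$ is polarised, all its cuts are on $A_m$, and its size is at most $c_mn$ for a suitable $c_m$.
Part~2 now follows from Lemma~\ref{lem:normalise}.

Since $j(i\,x)=x$, induction on $l$ gives $j\,\tm{\omega_l}=D_m^{2^l}$.
With $N=2_m^n$ we obtain
\[
\tm{\pi_{m,n}}=D_m^{2^n}D_{m-1}\dotsm D_0\;0\;p=D_1^N\,e\;0\;p.
\]
The $\beta$-normal form of the last term is $M_N(0,p)$, where
\begin{align*}
M_0(t,a)&=e\,t\,a,\\
M_{l+1}(t,a)&=s\,t\,\bigl\langle a,\ \langle\lambda bb'.\,M_l(ft,b),\ \lambda bb'.\,M_l(gt,b)\rangle\bigr\rangle.
\end{align*}
The \emph{depth} of a term built from $0,f,g$ is its number of occurrences of $f$ and $g$.
By Lemma~\ref{lem:readoff}, every normal form of $\pi_{m,n}$ has the Herbrand set
\[
\{R^\circ(t)\mid t\text{ has depth less than }N\}\ \cup\ \{P(t)\mid t\text{ has depth }N\}.
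\]
This set has $2^{N+1}-1=2\cdot2_{m+1}^n-1$ elements.

For irredundancy, omit the instance belonging to a term $t$, and make $P$ true exactly on the subterms of $t$, including $t$ itself.
Then $\bar P(0)$ is false.
If $t'$ is a proper subterm of $t$, then one of $P(ft')$ and $P(gt')$ is true, so $R^\circ(t')$ is false.
If $t'$ is not a subterm of $t$, then $P(t')$ is false, and so is the instance belonging to $t'$.
The remaining disjunction is therefore not a tautology.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
As soon as $c_hn<2^n$, we have $|K(\pi_{h,n})|\le2_h^{c_hn}<2_{h+1}^n$.
\end{proof}

The corollary applies to acyclic recursion schemes of bounded order and elementary size.
Such a scheme can be written as a simply typed $\lambda$-term with types of bounded order and a binary constant for non-deterministic choice.
The size of its normal form is bounded by a tower whose height depends only on that order~\cite{Bec01}.
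Resolving the choices costs at most one more exponential.

\begin{remark}
The quantifiers $\forall z_i$ of $A_m$ are vacuous, but this is inessential.
Let $Z=Q(\vec z)\mid{\sim}Q(\vec z)$ for a new predicate $Q$; every instance of $Z$ has the proof $\delta=\lambda yx.\,x\,y\,y$.
Replace $G$ by $G\et Z$ in the cut formula.
In its quantified ancestors, instantiate each $z_i$ by the witness or eigenvariable of the corresponding idle inference.
Above the inferences for $w$, insert the inferences that change their terms as follows:
\[
x\,t\,V\ \mapsto\ x\,t\,\langle V,\delta\rangle,\qquad\qquad
\lambda\alpha y.M\ \mapsto\ \lambda\alpha u.\,u\,(\lambda yy'.M)\,{*}.
\]
The resulting proof is polarised and still has size $O(n)$.
Each reduction $(\lambda\alpha y.M)\,t\,V\to_\beta^*M[t/\alpha][V/y]$ of the old term is simulated by the new term, and all other $\beta$-steps are unaffected.
The final normal form contains neither of the two modified constructions, so it is unchanged, and so is the Herbrand set.
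\end{remark}

%=========================
\section{The upper bound}\label{sec:upper}
%=========================
In this section proofs need not be polarised, and all cut formul\ae{} are prenex.
The \emph{rank} of a cut is the number of quantifiers in its cut formula.
We write $q(\pi)$ for the number of quantifier inferences in $\pi$.

\begin{lemma}\label{lem:insert}
Let $\rho\vdash A,\Gamma$ and $\sigma\vdash\bar A,\Delta$.
Then $\cut(\rho,\sigma)$ reduces by structural steps to the proof obtained from $\rho$ by the following changes.
\begin{itemize}
\item A cut with a copy of $\sigma$ is inserted directly below each introduction of $A$.
\item Each axiom containing a direct ancestor of $A$ is replaced by a copy of $\sigma$.
\item Weakenings and contractions on direct ancestors of $A$ are replaced by weakenings and contractions on $\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Use induction on the number of contractions on direct ancestors of $A$, with a subsidiary induction on $\rho$.
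If the last inference of $\rho$ introduces $A$, permute nothing and stop.
Otherwise apply the structural step determined by that inference.
In the contraction case, first apply the induction hypothesis to the upper cut.
This adds no contraction on the second copy of $A$, so the hypothesis then applies to the lower cut.
The lower cut passes through the cuts already inserted and leaves them directly below their introductions.
\end{proof}

We call this operation \emph{pushing $\sigma$ into $\rho$}.
It duplicates no logical inference of $\rho$.
If a premise of another cut in $\rho$ or $\sigma$ ends with the introduction of its cut formula, then it still does so afterwards.

Of two dual quantified prenex formul\ae, we designate one as \emph{leading}.
With one quantifier, the existential formula is leading.
With more, $\mathsf QvA$ is leading if and only if $A$ is not.
A quantified cut is \emph{ready} if the premise containing the leading cut formula ends with its introduction.
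A proof is ready if all its quantified cuts are.

\begin{lemma}\label{lem:phase}
Let all cuts of $\pi$ have rank at most $k$.
\begin{enumerate}
\item $\pi$ reduces to a ready proof $\pi'$ with cuts of rank at most $k$ and $q(\pi')<2^{q(\pi)}$.
\item If $\pi$ is ready and $k\ge2$, then $\pi'$ can be chosen with cuts of rank at most $k-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we use induction on $\pi$, first transforming the premises of the last inference.
We retain that inference unless it is a quantified cut (in part~1) or a cut of rank $k$ (in part~2).
When it is retained, the bound is immediate from the induction hypothesis.
In part~2 every final quantifier inference is retained, so transforming the premises keeps a ready cut ready.

In the remaining case, let $\rho$ and $\sigma$ be the transformed premises.
It suffices to obtain a proof of the required kind with at most $q(\rho)+q(\rho)q(\sigma)$ quantifier inferences, since this number is less than $(q(\rho)+1)(q(\sigma)+1)\le2^{q(\pi)}$.

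For part~1, let $\rho$ contain the leading formula and push $\sigma$ into $\rho$.
The new cuts are ready, and there are at most $q(\rho)$ of them.

For part~2, let $\sigma$ contain the leading formula, so that it ends with a quantifier inference applied to a subproof $\sigma_0$.
Let $A$ be the cut formula in $\rho$, and push $\sigma$ into $\rho$.
Treat the new cuts from the top down.
Each admits a quantifier step, which gives a cut between an instance of $\sigma_0$ and the subproof above an introduction of $A$.
The auxiliary formula $A'$ of that introduction is leading, because $A$ is not.
Push the instance of $\sigma_0$ into this subproof.
The resulting cuts are ready and have rank $k-1$.

At the end, each copy of $\sigma_0$ is attached to an introduction of some such $A'$.
These introductions are distinct quantifier inferences of $\rho$, and no inference of $\rho$ has been duplicated.
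Hence there are at most $q(\rho)$ copies of $\sigma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply part~1 of Lemma~\ref{lem:phase} once and part~2 a further $k-1$ times.
We obtain a ready proof with cuts of rank at most $1$ and fewer than $2_k^q$ quantifier inferences.
We show that the remaining cuts can be eliminated without exceeding this number of instances.

In a ready proof of a $\Sigma_1$ sequent with cuts of rank at most $1$, every $\forall$ inference introduces the universal cut formula of a unique cut.
Assign to its eigenvariable the witness of the $\exists$ inference that ends the other premise of that cut.
By regularity, any eigenvariables in this witness belong to lower cuts.
Iterating the assignment therefore terminates and defines a substitution $\theta$.
Let $W$ be the set of formul\ae{} $F\theta$, where $F$ is a quantifier-free auxiliary formula of an $\exists$ inference on an ancestor of the end-sequent.
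Then $|W|<2_k^q$.

Choose a quantified cut with no quantified cut above it.
Push its existential premise into its universal premise, and apply the resulting quantifier steps.
The proof stays ready and has one quantified cut fewer.
Each substitution replaces an eigenvariable by a term with the same image under $\theta$, and a renamed eigenvariable has the same image as its original.
So $W$ does not grow.
Repeating this, we reach a proof in which all cuts are quantifier-free and $\theta$ is the identity.

Eliminating quantifier-free cuts involves no substitution and so creates no new instance.
It can be done as follows, by induction on the cut formula of a topmost cut.
Push one premise into the other; for a literal this removes the cut.
Otherwise treat the resulting cuts from the top down.
In each of them one premise ends with an introduction, and we push that premise into the other.
The cuts now obtained, again taken from the top down, admit Boolean steps, and the induction hypothesis applies to the two smaller cuts that each step creates.

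The normal form so obtained has its Herbrand set contained in $W$.
\end{proof}

%=========================
\section{Conclusion}
%=========================
For cuts of prefix $\forall^m\exists$ with $m$ fixed, the smallest Herbrand set reachable by Gentzen's reductions from a proof of size $n$ has worst-case size $2_{m+1}^{\Theta(n)}$.
The height of the tower is thus governed by the number of quantifiers, although the alternation depth stays fixed.
A grammar of elementary size can cover these reductions only if its order grows with the length of the blocks.
Such growth does occur in the interpretation of~\cite{EP26}, where every quantifier raises the type.
To keep the order at $2$, one must restrict the proofs or change the reductions, for instance by treating a block as a single quantifier.

Some questions remain.
Our counterexamples to covering need at least two universal quantifiers, and leave the case of a single one untouched.
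The sequence constructed for Theorem~\ref{thm:upper} need not reduce weak sides first, so the worst case for such strategies may be higher than our lower bound.
Finally, we have not estimated the constants $c_m$.

\end{document}
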